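# Online Linear Regression with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many labels online least squares regression needs when the data are arbitrary and each label must be requested on arrival. Let $\Gamma$ be the log-determinant of the regularized Gram matrix of the inputs. We develop an algorithm named Ridge-IW that predicts within a factor $1+\varepsilon$ of the regularized loss of any fixed linear predictor, using at most $\Gamma/\ln(1+\varepsilon)$ labels in expectation. Against adaptive labels, this number is asymptotically optimal, including its constant, on every input sequence for which $\Gamma$ is large compared with the dimension. Competing with the best predictor in hindsight costs exactly four times as much as $\varepsilon\to0$, and a second algorithm, Ridge-CV, attains this rate. We also settle the label complexity of online active least squares, where only the final solution matters. It is $\Theta(d\ln\kappa/\varepsilon)$ in dimension $d$ with condition number $\kappa$, and the sharp constant for guarantees in expectation is $2$.

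## 1 Introduction

Online linear regression is a basic model of prediction without statistical assumptions. In each round, a learner sees an input $x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives the label $y_t$. When $\|x_t\|\le1$, the Widrow–Hoff rule with a suitable step size guarantees

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le(1+\varepsilon)\min_\theta\Big\{\sum_{t=1}^T(y_t-x_t^\top\theta)^2+\frac{\|\theta\|^2}{\varepsilon}\Big\}\tag{1}$$

on every sequence (Cesa-Bianchi et al., 1996; Kivinen and Warmuth, 1997). The rule reads all $T$ labels. We ask how many of them are needed.

In many applications, inputs are free, while labels are expensive and available only briefly. A plant may predict the purity of each batch from sensor readings, but the true value requires an assay before the batch moves on. A service may predict a user's satisfaction, but can ask for a rating only during the session. In neither case is there reason to trust a linear model with independent noise.

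Two versions of the question arise. In *prediction*, the learner is charged in every round, as in (1). The label bounds that we know for this version assume a correctly specified noise model or concern other losses. In *estimation*, only the final weight vector is evaluated. Here Chen, Li and Sun (2022) proved that $O\big(\varepsilon^{-1}d\operatorname{polylog}(d/\varepsilon)\ln(T\kappa)\big)$ labels suffice, where $\kappa$ is a condition number. To our knowledge, the best lower bound was the offline bound $\Omega(d/\varepsilon)$. This left open which of the logarithms are necessary.

The usual analysis of subsampled regression first shows that the sample approximates the Gram matrix, which loses logarithmic factors and constants. We work with exact identities for ridge regression instead. Our lower bounds match them by tracking the determinant of the learner's posterior covariance. Our contributions are the following.

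- In Section 4, we show that (1) holds in expectation with at most $d\ln(1+\varepsilon T/d)/\ln(1+\varepsilon)$ expected labels. For general inputs the bound is $\Gamma/\ln(1+\varepsilon)$. We prove a lower bound with the same leading term for **each input sequence**, even if the learner knows that sequence in advance.
- In Section 5, the labels react to the learner and the comparator is chosen in hindsight. The leading term for small $\varepsilon$ rises from $\Gamma/\varepsilon$ to $4\Gamma/\varepsilon$, again for each input sequence.
- In Section 6, we give an unbiased estimator of the least squares solution that uses at most $d+2d\ln\kappa/\varepsilon$ expected labels and $O(d^2)$ memory. We prove matching lower bounds, both in expectation and with constant probability.

### 1.1 Related Work

**Prediction with few labels:** Label efficient prediction (Cesa-Bianchi et al., 2005) samples labels at a fixed rate and bounds additive regret. Selective sampling with adversarial labels has been studied for linear classification (Cesa-Bianchi et al., 2006) and for expert advice (Castro et al., 2023). Chen et al. (2021) query regression labels with probability proportional to an uncertainty score, and Sekhari et al. (2023) treat general function classes. Both assume that the labels are noisy values of a function in the class. We assume no such model.

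**Active regression:** When all inputs are available at once, $\Theta(d/\varepsilon)$ labels are necessary and sufficient for a $(1+\varepsilon)$-approximation (Chen and Price, 2019). Dereziński et al. (2022) obtain an unbiased estimator from $O(d\log d+d/\varepsilon)$ labels. The closest work is that of Chen, Li and Sun (2022), who study the online problem for $\ell_p$ losses with $p\in[1,2]$. We consider only $p=2$.

**Sampling and information:** The sampling rule of Ridge-IW is the online leverage score rule of Cohen et al. (2016), with oversampling $1/\varepsilon$ in place of order $\log d/\varepsilon^2$. They also count samples through determinants, and they prove a logarithmic lower bound for spectral approximation. That bound does not cover regression algorithms, which need not build such an approximation. Ridge-CV uses its own prediction as a control variate, as in the difference estimator of survey sampling (Cassel et al., 1976). Our lower bounds are related in spirit to Gaussian feedback coding (Schalkwijk and Kailath, 1966) and to the entropy arguments behind data-rate theorems in control (Nair and Evans, 2004).

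## 2 Ridge Regression for Sequential Prediction

Given weights $w_t\ge0$ and $\lambda>0$, let $\theta_t$ minimize $\lambda\|\theta\|^2+\sum_{s\le t}w_s(y_s-x_s^\top\theta)^2$. Define

$$A_t=\lambda I+\sum_{s\le t}w_sx_sx_s^\top,\qquad v_t=x_t^\top A_{t-1}^{-1}x_t,\qquad e_t=y_t-x_t^\top\theta_{t-1}.$$

The following identities are classical (see Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013).

**Fact 1.** *We have $\theta_t=\theta_{t-1}+w_te_tA_t^{-1}x_t$ and $\det A_t=(1+w_tv_t)\det A_{t-1}$. In round $t$, the minimum of the objective increases by $w_te_t^2/(1+w_tv_t)$.*

To verify them, write the previous objective as its minimum plus $\|\theta-\theta_{t-1}\|_{A_{t-1}}^2$, where $\|a\|_A^2=a^\top Aa$, and apply the Sherman–Morrison formula. The same argument works for $\lambda=0$ once $A_{t-1}$ is invertible.

## 3 Problem Setting

The inputs $x_1,\dots,x_T\in\mathbb R^d$ form an arbitrary fixed sequence, and $X$ is the matrix with these rows.

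> **Online regression with label queries.** In round $t$:
> 1. **Adversary** fixes a hidden label $y_t\in\mathbb R$.
> 2. **Learner** sees $x_t$, predicts $\hat y_t$, and chooses $Z_t\in\{0,1\}$.
> 3. **Feedback and loss:** The learner incurs $(y_t-\hat y_t)^2$ and observes $y_t$ only if $Z_t=1$.

An *oblivious* adversary fixes all labels in advance. An *adaptive* adversary may randomize and use everything that happened in earlier rounds. Labels have finite second moments. Write $\hat L=\sum_t(y_t-\hat y_t)^2$ and $N=\sum_tZ_t$, and define

$$F_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}(y_s-x_s^\top\theta)^2,\qquad G_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad\Gamma=\ln\det(G_T/\lambda).$$

Let $\rho_t$ minimize $F_t$, let $F_t^*=F_t(\rho_t)$, and let $h_t=x_t^\top G_t^{-1}x_t$. Fact 1 with unit weights gives

$$F_t^*-F_{t-1}^*=(1-h_t)(y_t-x_t^\top\rho_{t-1})^2,\qquad\sum_th_t\le-\sum_t\ln(1-h_t)=\Gamma.\tag{2}$$

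We consider three guarantees, in increasing order of strength.

| Guarantee | Adversaries | Requirement |
|---|---|---|
| (O) | oblivious | $\mathbb E\hat L\le(1+\varepsilon)F_T^*$ |
| (A) | adaptive | $\mathbb E\hat L\le(1+\varepsilon)\min_\theta\mathbb EF_T(\theta)$ |
| (H) | adaptive | $\mathbb E\hat L\le(1+\varepsilon)\,\mathbb EF_T^*$ |

The *label complexities* $Q_O\le Q_A\le Q_H$ of $X$ are defined as follows. For each learner that meets the guarantee on $X$, take the supremum of $\mathbb EN$ over the corresponding adversaries. Then take the infimum over learners. This definition lets the learner know $X$ in advance, although our algorithms use neither future inputs nor $T$.

For prediction, we assume

$$\|x_t\|^2\le\varepsilon\lambda\quad\text{for all }t.\tag{3}$$

This is the normalization in (1), and it cannot be relaxed uniformly over inputs. For $T=1$, one of the labels $\pm1$ forces expected loss at least $1$, whereas $F_1^*=1/(1+\|x_1\|^2/\lambda)$.

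Rounds with $x_t=0$ can be ignored: our algorithms predict zero and make no query, and our adversaries assign label zero.

## 4 Prediction against a Fixed Comparator

Suppose that the learner queries with probability $q_t$ and runs ridge regression with weights $w_t=Z_t/q_t$. In Fact 1, the factor $1+w_tv_t$ plays two roles. It discounts the prediction error, and it multiplies the determinant. Choosing $q_t=v_t/\varepsilon$ makes this factor equal to $1+\varepsilon$ at every query, which gives the next two results.

**Lemma 1.** *With this choice, the predictions $\hat y_t=x_t^\top\theta_{t-1}$ satisfy (A).*

**Lemma 2.** *With this choice, $\mathbb E(1+\varepsilon)^N=e^\Gamma$. In particular, $\mathbb EN\le\Gamma/\ln(1+\varepsilon)$.*

The proofs for this section are in Appendix B.

### 4.1 Algorithm: Ridge-IW

> **Ridge-IW** (ridge regression with importance weights)
>
> **Input:** $\varepsilon,\lambda>0$. Set $A_0=\lambda I$ and $\theta_0=0$. For $t=1,2,\dots$:
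> 1. Predict $\hat y_t=x_t^\top\theta_{t-1}$.
> 2. Query with probability $q_t=x_t^\top A_{t-1}^{-1}x_t/\varepsilon$, and set $w_t=Z_t/q_t$.
> 3. Set $A_t=A_{t-1}+w_tx_tx_t^\top$ and $\theta_t=\theta_{t-1}+w_t(y_t-\hat y_t)A_t^{-1}x_t$.

Condition (3) ensures $q_t\le1$. Each round takes $O(d^2)$ operations.

### 4.2 Analysis of Ridge-IW

To prove optimality, we draw a Gaussian weight vector and adjust the noise so that each label has the same signal-to-noise ratio $S>\varepsilon$, as seen by the learner. The learner then loses at least $1+S$ times the noise variance in each round. It can meet the guarantee only by making its posterior small, and each query reduces the log-determinant of the posterior covariance by just $\ln(1+S)$.

**Lemma 3.** *For $S>\varepsilon$, let $D(S)=\Gamma-d\ln\big(1+\frac{S(1+\varepsilon)}{S-\varepsilon}\big)$. Then*

$$Q_A\ge\frac{D(S)}{\ln(1+S)}\qquad\text{and}\qquad Q_O\ge\frac{D(S)}S.$$

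Combining the three lemmas gives our first main result.

**Theorem 1.** *Let $\varepsilon,\lambda>0$, and let $X$ be any input sequence satisfying (3). Set $\Gamma^-=\Gamma-d-d\ln\big((1+\varepsilon)(2+\Gamma/d)\big)$. Then*

$$\frac{\Gamma^-}{\ln(1+\varepsilon)}\le Q_A\le\frac\Gamma{\ln(1+\varepsilon)}\qquad\text{and}\qquad\frac{\Gamma^-}\varepsilon\le Q_O\le\frac\Gamma{\ln(1+\varepsilon)}.$$

Thus $Q_A\sim\Gamma/\ln(1+\varepsilon)$ for each fixed $\varepsilon$ as $\Gamma/d\to\infty$. If also $\varepsilon\to0$, then $Q_O\sim Q_A\sim\Gamma/\varepsilon$.

**Remark 1.** For $\|x_t\|\le1$ and $\lambda=1/\varepsilon$, we have $\Gamma\le d\ln(1+\varepsilon T/d)$, which gives the claim about (1). Suppose that some $\theta$ of norm at most $B$ has squared loss at most $L$. Taking $\varepsilon=B/\sqrt L$ gives $\mathbb E\hat L\le L+2B\sqrt L+B^2$ with at most $(\sqrt L/B+\frac12)\Gamma$ expected labels.

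**Remark 2.** By Lemma 2 and Markov's inequality, $N\le(\Gamma+\ln(1/\delta))/\ln(1+\varepsilon)$ with probability at least $1-\delta$. Lemmas 1 and 2 do not involve $d$. They therefore also hold for kernel regression, with $\Gamma=\ln\det(I+K/\lambda)$ for the kernel matrix $K$.

## 5 Prediction against the Best Comparator in Hindsight

Under (H), the adversary can observe the learner's sampling error and move the ridge solution away from the learner. We counter this by deliberately overcorrecting at each query.

### 5.1 Algorithm: Ridge-CV

The matrix $G_t$ requires no labels, so the learner can keep it exactly and estimate only the labels. Its own prediction serves as a control variate.

> **Ridge-CV** (ridge regression with a control variate)
>
> **Input:** $\lambda$, a gain $\beta$, and a rule for $q_t$. Set $\theta_0=0$. For $t=1,2,\dots$:
> 1. Predict $\hat y_t=x_t^\top\theta_{t-1}$, and compute $G_t$ and $h_t$.
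> 2. Query with probability $q_t$.
> 3. Set $\theta_t=\theta_{t-1}+\beta\,\frac{Z_t}{q_t}(y_t-\hat y_t)\,G_t^{-1}x_t$.

Equivalently, the algorithm runs ordinary ridge regression on the surrogate labels $\hat y_t+\beta(Z_t/q_t)(y_t-\hat y_t)$. For $\beta=1$, these are unbiased. For $\beta=2$, their conditional mean is $2y_t-\hat y_t$.

### 5.2 Analysis of Ridge-CV

Let $\Phi_t=\|\theta_t-\rho_t\|_{G_t}^2=F_t(\theta_t)-F_t^*$. The next identity describes how this excess loss evolves.

**Lemma 4.** *Let $e_t=y_t-\hat y_t$, $z_t=x_t^\top(\theta_{t-1}-\rho_{t-1})$, and $\xi_t=\beta Z_t/q_t-1$. Then*

$$G_t(\theta_t-\rho_t)=\sum_{s\le t}\xi_se_sx_s,\qquad\Phi_t-\Phi_{t-1}=(1-h_t)(2\xi_te_tz_t-z_t^2)+h_t\xi_t^2e_t^2.$$

By (2), the increment of $F_t^*$ is $(1-h_t)(e_t+z_t)^2$. An adaptive adversary controls the sign of its cross term. With $\beta=2$ we have $\mathbb E\xi_t=1$, so the same cross term appears in the expected increment of $\Phi_t$ and cancels in $F_t^*-\Phi_t$. Doubling the step costs a factor four in variance. Our second main result shows that no algorithm avoids this factor.

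**Theorem 2.** *Let $0<\varepsilon\le1/4$, and let $X$ be any input sequence with $\|x_t\|^2\le\varepsilon\lambda/5$ for all $t$. Then*

$$\frac4\varepsilon\cdot\frac{\Gamma-d-\frac d2\ln(1/\varepsilon)}{1+12\sqrt\varepsilon}\le Q_H\le\frac4\varepsilon\,(1+\varepsilon)\,\Gamma.$$

*Ridge-CV attains the upper bound with $\beta=2$ and $q_t=4(1+\varepsilon)h_t/\varepsilon$.*

The proof is in Appendix C. Together with Theorem 1, it gives $Q_H/Q_A\to4$ whenever $\varepsilon\to0$ and $\Gamma/(d\ln(1/\varepsilon))\to\infty$.

**Remark 3.** The lower bounds in Theorems 1 and 2 remain valid when all labels must lie in $[-1,1]$. See Appendix C.3.

## 6 Estimation of the Least Squares Solution

We now consider the problem of Chen, Li and Sun (2022). The data are fixed, future inputs are hidden, and the learner outputs one vector $\hat\theta$ at the end. We take $\lambda=0$ and drop (3). As in their result for $p=2$, the first $d$ rows of $X$ have smallest singular value $\sigma>0$. For $\kappa\ge2$, let $\mathcal C(\kappa)$ be the set of such data sequences with $\|X\|_2\le\kappa\sigma$.

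We query the first $d$ labels and set $\theta_d=\rho_d$. From then on, we run Ridge-CV with

$$\beta=1,\qquad q_t=\frac{h_t}{h_t+\varepsilon(1-h_t)}.$$

**Theorem 3.** *Let $0<\varepsilon\le1$. On every sequence in $\mathcal C(\kappa)$ and for every $t\ge d$,*

$$\mathbb E\theta_t=\rho_t,\qquad\mathbb EF_t(\theta_t)\le(1+\varepsilon)F_t^*,$$

*and*

$$\mathbb EN\le d+\frac1\varepsilon\ln\frac{\det G_T}{\det G_d}\le d+\frac{2d\ln\kappa}\varepsilon.$$

Running the algorithm with $\varepsilon/100$ and applying Markov's inequality twice shows that, with probability at least $0.98$, it returns a $(1+\varepsilon)$-approximation after $O(d\ln\kappa/\varepsilon)$ queries. This removes the polylogarithmic factor and the explicit dependence on $T$ from the earlier bound. The remaining logarithm is necessary.

**Theorem 4.** *Let $d\ge1$ and $\kappa\ge2$. Consider any online algorithm, which may know $T$ and $\kappa$.*

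*(a) If $0<\varepsilon<1$ and $\mathbb EF_T(\hat\theta)\le(1+\varepsilon)F_T^*$ throughout $\mathcal C(\kappa)$, then on some sequence in $\mathcal C(\kappa)$,*

$$\mathbb EN\ge(1-7\varepsilon^{1/3})\,\frac{2d\ln\kappa}\varepsilon.$$

*(b) If $0<\varepsilon\le10^{-6}$ and $F_T(\hat\theta)\le(1+\varepsilon)F_T^*$ with probability at least $1/3$ throughout $\mathcal C(\kappa)$, then $\mathbb EN\ge c\,d\ln\kappa/\varepsilon$ on some sequence in $\mathcal C(\kappa)$, where $c>0$ is an absolute constant.*

Both theorems are proved in Appendix D.

## 7 Conclusion

We determined the leading term of the label complexity of online least squares with arbitrary labels. For prediction, it is $\Gamma/\ln(1+\varepsilon)$ against adaptive labels and a fixed comparator. For small $\varepsilon$, it is $\Gamma/\varepsilon$ against oblivious labels, and $4\Gamma/\varepsilon$ against adaptive labels with a comparator chosen in hindsight. For estimation in expectation, it is $2d\ln\kappa/\varepsilon$.

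Only the first of these constants is established for every $\varepsilon$. The other three are sharp as $\varepsilon\to0$. The prediction lower bounds also require $\Gamma/d$ to be large, so they do not settle the case of kernels with many small eigenvalues. These regimes, and losses other than the square loss, remain open.

---

# Appendix

## A Determinants and Gaussian Posteriors

**Fact 2.** *For a fixed positive definite $d\times d$ matrix $G$ and a random positive definite matrix $P$,*

$$\mathbb E\ln\det(GP)\le d\ln\big(\mathbb E\operatorname{tr}(GP)/d\big).$$

This follows from the arithmetic–geometric mean inequality for the eigenvalues of $G^{1/2}PG^{1/2}$, followed by Jensen's inequality.

In the lower bounds, $\mathcal H_t$ denotes the learner's view after round $t$: its entire random seed and the labels queried so far. The inputs are deterministic, so $\hat y_t$ and $Z_t$ are $\mathcal H_{t-1}$-measurable. This has two consequences.

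**Fact 3.** *We have $\mathbb E[(y_t-\hat y_t)^2\mid\mathcal H_{t-1}]\ge\operatorname{Var}(y_t\mid\mathcal H_{t-1})$. Moreover, suppose that a vector $\phi$ and the label $y_t$ are jointly Gaussian given $\mathcal H_{t-1}$. Given $\mathcal H_t$, the law of $\phi$ is unchanged if $Z_t=0$, and is obtained by Gaussian conditioning on $y_t$ if $Z_t=1$.*

## B Proofs for a Fixed Comparator

**Proof of Lemma 1.** Whenever $w_t\ne0$, we have $w_tv_t=\varepsilon$. Summing the increments in Fact 1 gives, for every $\theta$,

$$\frac1{1+\varepsilon}\sum_tw_t(y_t-\hat y_t)^2\le\lambda\|\theta\|^2+\sum_tw_t(y_t-x_t^\top\theta)^2.$$

Given the earlier rounds and $y_t$, the weight $w_t$ has mean one. Taking expectations gives $\mathbb E\hat L\le(1+\varepsilon)\mathbb EF_T(\theta)$. ∎

**Proof of Lemma 2.** Let $M_t=\det\big(A_t+\sum_{s>t}x_sx_s^\top\big)$. The determinant is affine along a rank-one direction. Hence, given the earlier rounds, $M_t$ is an affine function of $w_t$ whose value at $w_t=1$ is $M_{t-1}$. So $(M_t)$ is a martingale.

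It starts at $\det G_T=\lambda^de^\Gamma$. By Fact 1, it ends at $\det A_T=\lambda^d(1+\varepsilon)^N$. This proves the identity, and Jensen's inequality bounds $\mathbb EN$. ∎

**Proof of Lemma 3.** Draw $\theta\sim\mathcal N(0,I)$ and independent standard Gaussians $g_t$. Set

$$y_t=x_t^\top\theta+\sigma_tg_t,\qquad J_t=I+\sum_{s\le t}Z_s\frac{x_sx_s^\top}{\sigma_s^2},$$

where $\sigma_t>0$ is $\mathcal H_{t-1}$-measurable and is specified below. By Fact 3 and induction, $\theta$ is Gaussian with covariance $J_t^{-1}$ given $\mathcal H_t$. Writing $V=\mathbb E\sum_t\sigma_t^2$, we obtain

$$\mathbb E\hat L\ge V+\sum_t\mathbb E\,x_t^\top J_{t-1}^{-1}x_t,\qquad\mathbb EF_T(\theta)=\lambda d+V.\tag{4}$$

*Adaptive labels.* Choose $\sigma_t^2=x_t^\top J_{t-1}^{-1}x_t/S$. This is at most $\|x_t\|^2/S$, so $V$ is finite. Each value of $\theta$ defines an adaptive adversary. Apply (A) to that adversary with comparator $\theta$, and average over $\theta$. By (4),

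$$(1+S)V\le(1+\varepsilon)(\lambda d+V),\qquad\text{so}\qquad V\le\frac{(1+\varepsilon)\lambda d}{S-\varepsilon}.\tag{5}$$

Since $J_T^{-1}\preceq J_{t-1}^{-1}\preceq I$,

$$\mathbb E\operatorname{tr}(G_TJ_T^{-1})\le\lambda d+\sum_t\mathbb E\,x_t^\top J_{t-1}^{-1}x_t=\lambda d+SV.\tag{6}$$

Fact 2 with $G=G_T/\lambda$ and $P=J_T^{-1}$ now gives $\mathbb E\ln\det J_T\ge D(S)$. Each query multiplies $\det J_t$ by exactly $1+S$. Therefore $\mathbb EN\cdot\ln(1+S)\ge D(S)$.

*Oblivious labels.* Define deterministic quantities recursively by

$$\sigma_t^2=\frac{x_t^\top\bar J_{t-1}^{-1}x_t}S,\qquad\bar J_t=I+\sum_{s\le t}\Pr(Z_s=1)\frac{x_sx_s^\top}{\sigma_s^2}.$$

The recursion is well defined because, for a given learner, $\Pr(Z_t=1)$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. The labels are now independent of the learner's seed, so (O) can be averaged over them.

We have $\mathbb EJ_t=\bar J_t$, and the map $J\mapsto x^\top J^{-1}x$ is convex. Thus (4) again gives $\mathbb E\hat L\ge(1+S)V$. Since $F_T^*\le F_T(\theta)$, inequality (5) follows. Inequality (6) holds with $\bar J$ in place of $J$. Hence

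$$D(S)\le\ln\det\bar J_T=\sum_t\ln\big(1+S\Pr(Z_t=1)\big)\le S\,\mathbb EN.$$

The supremum of the expected number of queries over fixed label sequences is at least this average. ∎

**Proof of Theorem 1.** The upper bounds follow from Lemmas 1 and 2. For the lower bounds, we may assume $\Gamma>0$. Take $\delta=d/\Gamma$ and $S=(1+\delta)\varepsilon$. Then

$$1+\frac{S(1+\varepsilon)}{S-\varepsilon}\le(1+\varepsilon)(2+\Gamma/d),\qquad\frac\Gamma{1+\delta}\ge\Gamma-d.$$

It follows that $D(S)/(1+\delta)\ge\Gamma^-$. Concavity gives $\ln(1+S)\le(1+\delta)\ln(1+\varepsilon)$. Both claims now follow from Lemma 3 when $\Gamma^->0$, and they are trivial otherwise. ∎

## C Proofs for the Comparator in Hindsight

### C.1 Upper bound

**Proof of Lemma 4.** The two updates can be written as

$$G_t\rho_t=G_{t-1}\rho_{t-1}+y_tx_t,\qquad G_t\theta_t=G_{t-1}\theta_{t-1}+\big(\hat y_t+(\xi_t+1)e_t\big)x_t.$$

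Hence $b_t=G_t(\theta_t-\rho_t)$ satisfies $b_t=b_{t-1}+\xi_te_tx_t$, which is the first claim. The Sherman–Morrison formula gives

$$G_t^{-1}=G_{t-1}^{-1}-(1-h_t)G_{t-1}^{-1}x_tx_t^\top G_{t-1}^{-1},\qquad G_t^{-1}x_t=(1-h_t)G_{t-1}^{-1}x_t.$$

Expand $\Phi_t=b_t^\top G_t^{-1}b_t$ and use $x_t^\top G_{t-1}^{-1}b_{t-1}=z_t$ to obtain the second claim. ∎

**Proof of the upper bound in Theorem 2.** Since $h_t\le\varepsilon/5$ and $\varepsilon\le1/4$, we have $q_t\le1$. Let $\mathbb E_t$ denote expectation given the earlier rounds and $y_t$. For $\beta=2$,

$$\mathbb E_t\xi_t=1,\qquad\mathbb E_t\xi_t^2=4/q_t-3.$$

Since $y_t-x_t^\top\rho_{t-1}=e_t+z_t$, equation (2) and Lemma 4 give

$$\begin{aligned}\mathbb E_t\big[(F_t^*-\Phi_t)-(F_{t-1}^*-\Phi_{t-1})\big]&=(1-h_t)(e_t^2+2z_t^2)-h_t(4/q_t-3)e_t^2\\&\ge(1-4h_t/q_t)e_t^2\\&=\frac{e_t^2}{1+\varepsilon}.\end{aligned}$$

Summing over $t$, with $F_0^*=\Phi_0=0$ and $\Phi_T\ge0$, proves (H). Finally, (2) gives $\mathbb EN=\sum_tq_t\le4(1+\varepsilon)\Gamma/\varepsilon$. ∎

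### C.2 Lower bound

Fix a learner satisfying (H). The adversary runs its own ridge regression from a random starting point. It chooses labels that push this solution away from the learner's posterior mean, so the learner's uncertainty grows between queries.

**Construction.** Let $k=\varepsilon^{-1/2}\ge2$, and define

$$G_t'=k\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad\eta_t=x_t^\top(G_t')^{-1}x_t,\qquad\Gamma'=\ln\det\frac{G_T'}{k\lambda}.$$

Then $\eta_t\le\varepsilon/k$, and

$$\Gamma'=-\sum_t\ln(1-\eta_t)\ge\Gamma-d\ln k.$$

Draw $\phi_0\sim\mathcal N(0,I)$. Suppose that $\phi_{t-1}\sim\mathcal N(m_{t-1},P_{t-1})$ given $\mathcal H_{t-1}$, and write $\Delta_t=\phi_{t-1}-m_{t-1}$ and $p_t=x_t^\top P_{t-1}x_t$. With a fresh standard Gaussian $g_t$, set

$$r_t=k\,x_t^\top\Delta_t+\sqrt{(2k-1)p_t/\varepsilon}\;g_t,$$

$$y_t=x_t^\top\phi_{t-1}+r_t,\qquad\phi_t=\phi_{t-1}+r_t(G_t')^{-1}x_t.$$

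Given $\mathcal H_{t-1}$, the pair $(\phi_t,y_t)$ is jointly Gaussian, so Fact 3 continues the induction. The parameters $(m_t,P_t)$ are functions of the query decisions and queried labels, which the adversary knows. This is therefore a valid adaptive adversary. For each of the finitely many query patterns, the labels are fixed linear functions of $(\phi_0,g_1,\dots,g_T)$, so all their moments are finite.

**Step 1: The guarantee bounds $\sum_t\mathbb Ep_t$.** Using $k^2=1/\varepsilon$,

$$\mathbb E[r_t^2\mid\mathcal H_{t-1}]=\frac{2kp_t}\varepsilon,$$

$$\operatorname{Var}(y_t\mid\mathcal H_{t-1})=(k+1)^2p_t+\frac{(2k-1)p_t}\varepsilon=(1+\varepsilon)\frac{2kp_t}\varepsilon+p_t.$$

By Fact 3,

$$\mathbb E\hat L\ge(1+\varepsilon)\sum_t\mathbb Er_t^2+\sum_t\mathbb Ep_t.$$

Fact 1, applied to the labels $y_t-x_t^\top\phi_0$ with regularization $k\lambda$, gives

$$k\lambda\|\phi_T-\phi_0\|^2+\sum_t(y_t-x_t^\top\phi_T)^2=\sum_t(1-\eta_t)r_t^2.$$

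Since $\|\phi_T\|^2\le2\|\phi_0\|^2+k\|\phi_T-\phi_0\|^2$, it follows that

$$F_T^*\le F_T(\phi_T)\le2\lambda\|\phi_0\|^2+\sum_tr_t^2.$$

Substituting both bounds into (H) yields

$$\sum_t\mathbb Ep_t\le2(1+\varepsilon)\lambda d\le\tfrac52\lambda d.\tag{7}$$

**Step 2: The final posterior is small.** The posterior mean minimizes expected quadratic error. Therefore

$$\begin{aligned}\mathbb E\operatorname{tr}(G_t'P_t)&\le\mathbb E\|\phi_t-m_{t-1}\|_{G_t'}^2\\&=\mathbb E\big[\|\Delta_t\|_{G_{t-1}'}^2+(x_t^\top\Delta_t)^2+2r_tx_t^\top\Delta_t+\eta_tr_t^2\big]\\&\le\mathbb E\operatorname{tr}(G_{t-1}'P_{t-1})+(2k+3)\mathbb Ep_t.\end{aligned}$$

With (7) and $k\ge2$, this gives

$$\mathbb E\operatorname{tr}(G_T'P_T)\le k\lambda d+\tfrac52(2k+3)\lambda d\le10k\lambda d.$$

By Fact 2,

$$\mathbb E\ln\det P_T\le3d-\Gamma'.\tag{8}$$

**Step 3: A small posterior requires many queries.** Let $B_t=(G_t')^{-1}x_tx_t^\top$. This matrix has rank one and trace $\eta_t$.

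If $Z_t=0$, then $P_t\succeq(I+kB_t)P_{t-1}(I+kB_t)^\top$. Hence

$$\det P_t\ge(1+k\eta_t)^2\det P_{t-1}.$$

If $Z_t=1$, the learner observes $(k+1)x_t^\top\Delta_t$ in independent Gaussian noise. The signal-to-noise ratio is

$$S=\frac{\varepsilon(k+1)^2}{2k-1}\le\varepsilon\Big(\frac k2+2\Big),$$

where the inequality uses $k\ge2$. Conditioning divides the determinant of the covariance of $\phi_{t-1}$ by $1+S$. Since $\phi_t=(I-B_t)\phi_{t-1}+y_t(G_t')^{-1}x_t$, we get

$$\det P_t=\frac{(1-\eta_t)^2}{1+S}\det P_{t-1}.$$

The bound $\eta_t\le\varepsilon/k$ implies $2\ln(1+k\eta_t)-2\ln(1-\eta_t)\le4\varepsilon$. So in both cases,

$$\ln\det P_t-\ln\det P_{t-1}\ge2\ln(1+k\eta_t)-(S+4\varepsilon)Z_t.$$

We also have

$$\ln(1+k\eta_t)\ge(1-\varepsilon/2)k\eta_t,\qquad\eta_t\ge-(1-\varepsilon/2)\ln(1-\eta_t).$$

Thus $2\sum_t\ln(1+k\eta_t)\ge2k(1-\varepsilon)\Gamma'\ge(2k-1)\Gamma'$, because $2k\varepsilon\le1$. Summing from $P_0=I$ gives

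$$\ln\det P_T\ge(2k-1)\Gamma'-(S+4\varepsilon)N.\tag{9}$$

**Step 4: Conclusion.** By (8) and (9),

$$(S+4\varepsilon)\,\mathbb EN\ge2k\Gamma'-3d\ge2k(\Gamma-d\ln k-d).$$

Since $S+4\varepsilon\le\frac{\varepsilon k}2(1+12\sqrt\varepsilon)$ and $\ln k=\frac12\ln(1/\varepsilon)$, the lower bound in Theorem 2 follows. ∎

### C.3 Bounded labels

Suppose that a learner meets its guarantee only for labels in $[-1,1]$. We may clip its predictions to this interval. Extend it to all labels by clipping each label it receives, and run the relevant construction with all Gaussian variables scaled by $s>0$.

Every label, and the comparator $\theta$ in Lemma 3, has size at most $Cs$ times the norm of a standard Gaussian vector in $\mathbb R^{d+T}$, where $C$ does not depend on $s$. Clipping the labels therefore changes each expected loss by $o(s^2)$, and it leaves the queries unchanged. After dividing by $s^2$, inequalities (5) and (7) hold up to an additive $o(1)$. These are the only places where the guarantee is used. Letting $s\to0$ proves Remark 3. ∎

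## D Proofs for Estimation

**Proof of Theorem 3.** Lemma 4 and the first identity in (2) apply from round $d+1$ onward, with $\Phi_d=F_d^*=0$. For $\beta=1$, we have $\mathbb E_t\xi_t=0$, so Lemma 4 gives $\mathbb E\theta_t=\rho_t$. In particular, $\mathbb Ez_t=0$.

The residual $r_t=y_t-x_t^\top\rho_{t-1}$ is deterministic, and $e_t=r_t-z_t$. Hence $\mathbb Ee_t^2=r_t^2+\mathbb Ez_t^2$. If $x_t\ne0$, our choice of $q_t$ gives

$$h_t\,\mathbb E_t\xi_t^2=h_t(1/q_t-1)=\varepsilon(1-h_t).$$

Therefore

$$\mathbb E[\Phi_t-\Phi_{t-1}]=(1-h_t)\big(\varepsilon r_t^2-(1-\varepsilon)\mathbb Ez_t^2\big)\le\varepsilon(F_t^*-F_{t-1}^*).$$

If $x_t=0$, then $\Phi_t=\Phi_{t-1}$ and the same upper bound holds. Summing gives $\mathbb E\Phi_t\le\varepsilon F_t^*$.

Finally, $\varepsilon\le1$ implies $q_t\le h_t/\varepsilon$, and

$$\sum_{t>d}h_t\le\ln\frac{\det G_T}{\det G_d}\le2d\ln\kappa.\qquad∎$$

**Proof of Theorem 4.** Both parts use one construction, with parameters $w,\tau>0$, $R>1$, and an integer $m$. Let $J=\lfloor2\ln\kappa/\ln(1+w)\rfloor$.

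The sequence begins with the $d$ standard basis vectors, each with label zero. Stage $j\in\{1,\dots,J\}$ has one block for each coordinate $i$. The block consists of $m$ copies of the $i$th basis vector, scaled by $a_j$, where

$$a_j^2=\frac{w(1+w)^{j-1}}m.$$

Its labels are $R^j(\zeta_{j,i}+\tau g)$. Here $\zeta_{j,i}$ is shared within the block, $g$ is fresh for each label, and all these variables are independent standard Gaussians.

Let $\mathcal I_j$ be this sequence with all inputs and labels after stage $j$ replaced by zero. Its Gram matrix is $(1+w)^jI$, so it belongs to $\mathcal C(\kappa)$. Through stage $j$, the algorithm behaves identically on $\mathcal I_j$ and $\mathcal I_J$.

Fix $j$ and consider $\mathcal I_j$. Let $n_i$ be the number of queries in block $(j,i)$. The excess loss is

$$F_T(\hat\theta)-F_T^*=\sum_iU_i^2,\qquad U_i=(1+w)^{j/2}(\hat\theta_i-\rho_{T,i}).$$

Condition on the learner's final view and on all labels from earlier stages. The variables $\zeta_{j,i}$ are then independent Gaussians with variances $\tau^2/(\tau^2+n_i)$, and the noise in unqueried labels remains independent of them. Each of the $m-n_i$ unqueried labels enters $\rho_{T,i}$ with coefficient $a_j(1+w)^{-j}$. Hence the $U_i$ are conditionally independent Gaussians, with conditional variances at least

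$$R^{2j}\,\frac w{1+w}\,\frac{\tau^2(m-n_i)^2}{m(\tau^2+n_i)}.\tag{10}$$

Comparing with the zero vector also gives

$$\mathbb EF_T^*\le\mathbb E\sum_ty_t^2\le\frac{dm(1+\tau^2)R^{2j}}{1-R^{-2}}.\tag{11}$$

*Part (a).* Take $w=\varepsilon^{1/3}$, $\tau^2=R^2=1/w$, and $m=\lceil1/\varepsilon\rceil$. We may assume $w<1/7$, since the claim is trivial otherwise. Let $\bar n=\frac1d\sum_i\mathbb En_i$. Expression (10) is convex in $n_i$. Jensen's inequality, the assumed guarantee, and (11) give

$$\tau^2+\bar n\ge\frac w\varepsilon\cdot\frac{(1-w)(1-\bar n/m)^2}{(1+w)^2}.$$

If $\bar n\le w/\varepsilon$, then $\bar n/m\le w$, so the right side is at least $(1-5w)w/\varepsilon$. Since $\tau^2=w^2/\varepsilon$, we obtain

$$\bar n\ge(1-6w)\frac w\varepsilon.$$

This bound also holds if $\bar n>w/\varepsilon$. Now sum over the stages of $\mathcal I_J$, and use $Jw\ge2\ln\kappa-w\ge2(1-w)\ln\kappa$. This gives

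$$\mathbb EN\ge(1-6w)\frac{dJw}\varepsilon\ge(1-7w)\frac{2d\ln\kappa}\varepsilon.$$

Some realization of the labels attains at least this average.

*Part (b).* Take $w=3$, $R=2$, $\tau=1$, and $m=2n$, where $n=\lfloor10^{-6}/\varepsilon\rfloor\ge1$. Then $J=\lfloor\log_2\kappa\rfloor\ge1$. Suppose that $\mathbb EN\le dJn/20$ on $\mathcal I_J$. Choose a stage $j$ with $\sum_i\mathbb En_i\le dn/20$, and run the algorithm on $\mathcal I_j$.

With probability at least $0.9$, we have $\sum_in_i\le dn/2$. In that case at least $d/2$ coordinates have $n_i\le n$. By (10), each of these has conditional variance at least $v=\frac3{16}4^j$.

A Gaussian with variance at least $v$ has absolute value at most $\sqrt v/20$ with probability at most $0.04$. By Markov's inequality, with conditional probability at least $0.92$, at least half of these coordinates exceed that threshold. On this event,

$$F_T(\hat\theta)-F_T^*\ge\frac d4\cdot\frac v{400}>10^{-4}\,d\,4^j.$$

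By (11) and Markov's inequality, with probability at least $0.9$,

$$\varepsilon F_T^*\le54\,\varepsilon n\,d\,4^j<10^{-4}\,d\,4^j.$$

The algorithm thus fails with probability at least $0.72$, which contradicts the assumption. Hence $\mathbb EN>dJn/20\ge c\,d\ln\kappa/\varepsilon$ for some realization of $\mathcal I_J$. ∎
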